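# A SHORT PROOF OF THE GEORGIEV–CICHOCKI SEPARATION THEOREM, WITH ITS HYPOTHESES MADE EXPLICIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theorem of Georgiev and Cichocki separates an orthogonal mixture of sources with different autocorrelation functions of even order by one eigenvalue decomposition of a generic combination of moment matrices. We give a self-contained proof of a few lines, which removes the iterative perturbation in the original. It is simpler than the original proof, but its ingredients are known from joint diagonalization, and we do not claim to improve on the shortest arguments there. Like the original, it needs the source moment matrices to be diagonal with the autocorrelations as entries, and the noise to cause no bias. Examples show that, above second order, neither requirement can be dropped. For independent sources we remove the first requirement by changing the matrices.

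## 1. INTRODUCTION

Blind source separation (BSS) is used wherever sensors record mixtures of the signals of interest, as in biomedical and speech processing. In the orthogonal form of the problem one observes

$$z(k)=As(k)+e(k), \tag{1}$$

where $A=[a_1,\dots,a_n]$ is an unknown real orthogonal $n\times n$ matrix, $s(k)$ is a vector of zero mean sources and $e(k)$ is zero mean noise. The task is to find $A$ up to the order and signs of its columns.

Georgiev and Cichocki [1, Theorem 1] do this by one eigenvalue decomposition (EVD) of a linear combination $Z(b)$ of delayed moment matrices. They note that the parameters $b$ giving a repeated eigenvalue form a finite union of subspaces. To show that these subspaces are proper, they construct a good $b$ by successive perturbations, each of which splits one pair of eigenvalues and preserves the earlier splittings. This construction takes up most of their proof.

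In this paper the order of the argument is reversed. The hypothesis supplies a nonzero normal vector for each subspace, and the existence of a good $b$ follows. We also prove the factorization of $Z(b)$ and the recovery of $A$, which in [1] are left to an unproved lemma and a reference.

Separation by pairwise different second order autocorrelations is treated by Belouchrani et al. [2], and separation by a fourth order moment matrix by Cardoso [3]. Linear combinations of simultaneously diagonalizable matrices are treated by Koiran [4, Lemma 10] and by He and Kressner [5, Lemma 1 and Theorem 2]. The closest arguments to ours are the following.

- The hyperplane observation appears in probabilistic form in [5, Lemma 1], and for weighted second moments in Milunovich [6, Section 5].
- The entrywise comparison that identifies eigenvectors is standard; see [6, Lemma 1] and the references there.

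Our proof needs neither the inductions of [4] and [5] nor the block decomposition of [5], but those results also allow repeated joint eigenvalues. We have not found an argument strictly simpler than those of [5] and [6] once they are specialized to the present problem. The simplification claimed here is relative to [1].

The statement in [1] also needs care. It relies on a preceding assertion that the diagonal entries of the source moment matrices are the autocorrelations, and on the absence of noise bias. Both are automatic at second order, for white noise uncorrelated with the sources. At higher orders the theorem is false without them, as Section 4 shows, so we list them as hypotheses.

## 2. MOMENT MATRICES AND WHITE NOISE

Fix an integer $N\ge0$ and a time $k$; stationarity is not needed. All signals are assumed to have finite moments of order $2N+2$. For a vector signal $y$ write $y_q=y(k-q)$. For a vector $p=(p_1,\dots,p_{2N+1})$ of positive integer delays put

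$$R_y(p)=E\{y_0y_{p_1}^T\,y_{p_2}y_{p_3}^T\cdots y_{p_{2N}}y_{p_{2N+1}}^T\},$$

$$r_i(p)=E\{s_i(k)s_i(k-p_1)\cdots s_i(k-p_{2N+1})\}.$$

Let $P$ be a finite nonempty set of delay vectors. We regard $r_i=(r_i(p))_{p\in P}$ as a vector in $\mathbb R^P$ and define

$$Z(b)=\sum_{p\in P}b(p)R_z(p),\qquad b\in\mathbb R^P.$$

We say that condition **(WN)** holds in each of the following cases:

1. There is no noise.
2. $N=0$, and each noise sample is uncorrelated with the noise at other times and with all source samples.
3. The noise samples are independent of one another and of the source process, and each $p\in P$ has pairwise different components.

Case 3 is the setting of [1, Remark 4].

**Lemma 1.** *If $A$ is orthogonal and (WN) holds, then $R_z(p)=AR_s(p)A^T$ for all $p\in P$.*

**Proof.** Substitute (1) and expand. Every term containing noise has mean zero. In case 2 this is the assumption. In case 3 the times are all different, so a noise factor is centered and independent of the other factors. In the remaining term the inner products $A^TA$ cancel. ∎

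## 3. SIMULTANEOUS SEPARATION BY ONE EIGENVALUE DECOMPOSITION

In [1] the sources are called uncorrelated of order $2N+1$ when the matrices $R_s(p)$ are diagonal, and their entries are then taken to be $r_i(p)$. We record both parts as one condition:

$$R_s(p)=\operatorname{diag}(r_1(p),\dots,r_n(p))\quad\text{for all }p\in P. \tag{U}$$

The condition of different autocorrelation functions is

$$\forall i\ne j\ \ \exists\,p(i,j)\in P:\quad r_i(p(i,j))\ne r_j(p(i,j)). \tag{DAF}$$

**Theorem 1.** *Let $A$ be orthogonal and let (WN), (U) and (DAF) hold. Let $B$ be the set of $b\in\mathbb R^P$ for which $Z(b)$ has $n$ distinct eigenvalues.*

*(a) The set $B$ is nonempty and open, and its complement has Lebesgue measure zero.*

*(b) If $b\in B$ and $Z(b)=U\Lambda U^T$, with $U$ orthogonal and $\Lambda$ diagonal, then $U=A\Pi$ for a signed permutation matrix $\Pi$. Thus $W=U^T$ is a separating matrix: $WA=\Pi^T$.*

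**Proof.** Lemma 1 and (U) give

$$Z(b)=A\operatorname{diag}(b^Tr_1,\dots,b^Tr_n)A^T. \tag{2}$$

(a) By (2), $b\notin B$ exactly when $b^T(r_i-r_j)=0$ for some $i<j$. By (DAF), $r_i-r_j\ne0$, so each of these equations defines a hyperplane. A finite union of hyperplanes is closed and has measure zero. In particular, it is not the whole space.

(b) Let $u$ be a column of $U$, with eigenvalue $\lambda$. Multiplying $Z(b)u=\lambda u$ by $a_i^T$ and using (2), we get

$$(b^Tr_i-\lambda)\,a_i^Tu=0,\qquad i=1,\dots,n.$$

The first factor vanishes for at most one $i$. So the unit vector $u$ is orthogonal to all columns of $A$ but one, and equals that column up to sign. Different columns of $U$ are orthogonal, so they match different columns of $A$. ∎

**Remark 1.** The statement of [1] is the case $P=\{1,\dots,L\}^{2N+1}$, where $\mathbb R^P=\mathbb R^{L^{2N+1}}$ and $B=B(L)$. Since $r_i(p)$ is symmetric in the components of $p$, we may list each $p(i,j)$ in nondecreasing order. The bound $L\ge\max_{i\ne j}p_{2N+1}(i,j)$ of [1] then says that every $p(i,j)$ lies in $P$. The assumption that the sources are colored is not needed separately.

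**Remark 2.** Keep the orthogonality of $A$ and (WN), but suppose only that the $R_s(p)$ are diagonal, with entries $d_i(p)$. Then (2) holds with $d_i$ in place of $r_i$. The same proof gives (b), and gives (a) if the vectors $d_i\in\mathbb R^P$ are pairwise different. If two of them coincide, $B$ is empty. For $N=0$ we have $d_i=r_i$ by definition.

## 4. THE HYPOTHESES ABOVE SECOND ORDER

This section is not used in the proof of Theorem 1. It shows why (U) and (WN) have to be stated.

In the three examples below, $s(k)=(-1)^kv$ for a random vector $v$. The signs of the components of $v$ are fair, mutually independent, and independent of the vector of their magnitudes. Such sources are stationary and have zero mean. With $\varepsilon(p)=(-1)^{p_1+\dots+p_{2N+1}}$,

$$R_s(p)=\varepsilon(p)\operatorname{diag}_i\big(E\{\|v\|^{2N}v_i^2\}\big),\qquad r_i(p)=\varepsilon(p)E\{v_i^{2N+2}\}. \tag{3}$$

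For $N\ge1$ the diagonal entries involve the other sources, as they do in the fourth order matrix of [3].

**Example 1 (diagonality cannot replace (U) for any $N\ge1$).** Let there be no noise, and let $(v_1^2,v_2^2,v_3^2)$ be $(4,5,0)$ or $(2,1,6)$ with equal probabilities. Then $\|v\|^2=9$ and $E\{v_i^2\}=3$, so $R_s(p)=3\cdot9^N\varepsilon(p)I$ is diagonal and nonzero. The moments

$$E\{v_i^{2N+2}\}=\tfrac12\big((3+i)^{N+1}+(3-i)^{N+1}\big),\qquad i=1,2,3,$$

increase strictly with $i$, by the binomial formula. So (DAF) holds for every $P$. Yet $Z(b)$ is always a multiple of $I$, and $B$ is empty.

No other method can recover $A$ from these hypotheses. For orthogonal $O$, the sources $Os$ have the same matrices $R_s(p)$. By continuity they satisfy (DAF) when $O$ is close to $I$. The observations $As=(AO^T)(Os)$ cannot distinguish these models.

**Example 2 (independence cannot replace (U)).** Let $N=1$, with no noise, and let $v_1,v_2,v_3$ be independent, with

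- $v_1^2=13$ with probability $1/13$, and $0$ otherwise;
- $v_2^2=5$ with probability $2/5$, and $0$ otherwise;
- $v_3^2=3$.

The second moments are $1,2,3$ and the fourth moments are $13,10,9$, so (DAF) holds. But the numbers $E\{\|v\|^2v_i^2\}$ are

$$13+1\cdot5=10+2\cdot4=9+3\cdot3=18.$$

By (3), $B$ is again empty for every $P$.

**Example 3 (white noise with repeated delays).** Let $n=2$, $N=1$, $A=I$ and $P=\{(1,1,1)\}$. Let $(v_1^2,v_2^2)$ be $(3,0)$ with probability $1/3$ and $(0,3/2)$ otherwise. Then (U) and (DAF) hold, and $E\{vv^T\}=I$. Add i.i.d. Gaussian noise, independent of $v$, with a nondiagonal covariance matrix $\Sigma$. Expansion gives

$$R_z(1,1,1)=E\{\|e_1-s_0\|^2\,s_0(e_1-s_0)^T\}=-\operatorname{diag}(3,\tfrac32)-(\operatorname{tr}\Sigma)I-2\Sigma,$$

where $s_0=s(k)$ and $e_1=e(k-1)$. This symmetric $2\times2$ matrix is not diagonal. It therefore has distinct eigenvalues, and its eigenvectors are not the columns of $A$. So (b) fails.

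The failure in Example 2 can be repaired by replacing $R_z(p)$. We use the diagonal form of cumulant tensors, which is standard in independent component analysis [7]. Georgiev and Cichocki also work with cumulant matrices in [8].

**Theorem 2.** *Let the source processes be mutually independent, let $A$ be orthogonal, and let (WN) and (DAF) hold. There are symmetric matrices $M(p)$, computed from the moments of $z$ alone, such that both conclusions of Theorem 1 hold with $\sum_{p\in P}b(p)M(p)$ in place of $Z(b)$.*

**Proof.** We use three standard properties of joint cumulants [9, Chapter 2]:

- They are multilinear.
- They vanish when their arguments split into two nonempty independent groups.
- The expectation of a product is the sum, over all partitions of the factors, of the products of the cumulants of the blocks.

Fix $p\in P$ and put $p_0=0$. For $J\subset\{0,\dots,2N+1\}$ with $|J|\ge2$, let $\kappa_i(J)$ be the joint cumulant of the variables $s_i(k-p_j)$, $j\in J$. Let $K_J$ be the tensor of joint cumulants of the vectors $z(k-p_j)$, $j\in J$.

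Expand $K_J$ using (1). Terms containing noise vanish by (WN), and terms containing two different sources vanish by independence. Hence

$$K_J=\sum_i\kappa_i(J)\,a_i^{\otimes|J|}.$$

Setting two indices equal and summing over them lowers the order by two. It preserves the coefficients $\kappa_i(J)$, because $\|a_i\|=1$. Repeating this as needed, we reduce $K_J$ to a tensor $T_J$ of order 2 or 3.

Let $\pi$ be a partition of $\{0,\dots,2N+1\}$ without singletons. Each block $J$ of even size gives the matrix $T_J=A\operatorname{diag}_i(\kappa_i(J))A^T$. The blocks of odd size are even in number, so we can pair them. Since $a_i^Ta_j=\delta_{ij}$, each pair $J,J'$ gives the matrix

$$\Big[\sum_{\gamma,\delta}(T_J)_{\alpha\gamma\delta}(T_{J'})_{\beta\gamma\delta}\Big]_{\alpha,\beta}=A\operatorname{diag}_i\big(\kappa_i(J)\kappa_i(J')\big)A^T.$$

Multiply the matrices obtained from $\pi$, and let $M(p)$ be the sum of these products over all such $\pi$. Partitions with a singleton contribute nothing to $r_i(p)$, because the sources have zero mean. So the third property gives

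$$M(p)=A\operatorname{diag}_i\Big(\sum_\pi\prod_{J\in\pi}\kappa_i(J)\Big)A^T=A\operatorname{diag}_i\big(r_i(p)\big)A^T.$$

Thus $\sum_pb(p)M(p)$ equals the right side of (2), and the proof of Theorem 1 applies. ∎

## 5. CONCLUSIONS

Under (U) and (WN), the separation theorem of [1] follows directly from identity (2), with no perturbation or induction. Above second order neither condition can be omitted. If the source moment matrices are merely diagonal and (WN) holds, the exact criterion is that their diagonal entries differ as functions of the delays. For independent sources with orthogonal mixing and (WN), the original condition (DAF) is sufficient at every even order once $R_z(p)$ is replaced by $M(p)$.
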